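\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\real}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\spc}{\mathcal S}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\bg}{\mathbf g}

\title{\bf Exact Rate and Limit Distribution of the\\ Conditional Variance Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

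\begin{document}
\maketitle

\begin{abstract}
The \textit{conditional variance estimator} (CVE) of Fertl and Bura is known to be consistent for the $k$-dimensional mean subspace of an additive error regression. We determine its rate of convergence and its limit distribution. To first order, its error is the sum of two explicit biases and two independent normal terms. The expansion needs no trimming and only one continuous derivative of the link function, and the predictor density vanishes at the boundary of its support. With suitable bandwidths, CVE is efficient for $k=1$ and $\sqrt n$-consistent, with a shifted normal limit, for $k=2$. For $k\ge3$, its best rate over all admissible bandwidths is exactly $n^{-2/(k+2)}$, unless the biases vanish or cancel. Under the linearity condition, standardizing the predictors removes both biases and makes CVE efficient for every $k$.
\end{abstract}

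\section{Introduction}

Let a response $Y\in\real$ and a continuous predictor $X\in\real^p$ follow the model
\begin{equation}\label{model}
Y=g(B^\top X)+\epsilon ,
\end{equation}
in which the link $g$ is unknown and $\epsilon$ is centered and independent of $X$. The matrix $B$ belongs to the Stiefel manifold $\spc(p,k)=\{U\in\real^{p\times k}:U^\top U=I_k\}$. The dimensions $1\le k<p$ are fixed and known, and $q=p-k$. The target of sufficient dimension reduction is $\spn\{B\}$, or equivalently the orthogonal projection $P_B$ on it.

Inverse regression methods, such as sliced inverse regression \cite{Li}, rely on the \textit{linearity condition} that $\E(X\mid B^\top X)$ is affine. Forward methods replace it by smoothness assumptions. For $k=1$, semiparametric least squares is $\sqrt n$-consistent \cite{Ichimura}. For general $k$, the standard method is minimum average variance estimation (MAVE, \cite{XTLZ}), which assumes three derivatives of $g$. Xia \cite{Xia} proved $\sqrt n$-normality of a density based version for $k\le3$, with four derivatives and with low density regions trimmed. The procedure of Dalalyan, Juditsky and Spokoiny \cite{DJS} is $\sqrt n$-consistent up to a logarithm for $k\le4$. Ma and Zhu \cite{MaZhu} derived the efficiency bound of the model that restricts only the conditional mean. In this paper, \textit{efficient} refers to that bound.

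Fertl and Bura \cite{FB} proposed the \textit{conditional variance estimator} $\widehat B$. It minimizes the average variance of $Y$ within slices of squared width $h_n$ and fits no local slopes. Their main theorem states that $\|P_{\widehat B}-P_B\|\to0$ in probability. It assumes that $g$ and the density of $X$ are $C^2$, that $X$ is bounded, that $\E Y^8<\infty$, and that
\begin{equation}\label{FBband}
h_n\to0,\qquad \log n=O(nh_n^{3k/2}).
\end{equation}
Their ensemble extension \cite{FB2} is also shown to be consistent. To our knowledge, neither a rate nor a limit distribution has been obtained for CVE. Moreover, the recommended bandwidth, of order $n^{-2/(k+4)}$, violates \eqref{FBband} when $k\ge2$.

In this paper we replace consistency by an asymptotic expansion. Theorem~\ref{thm:rate} gives a rate and the leading bias under weaker smoothness assumptions on the model than those of \cite{FB}. The main result, Theorem~\ref{thm:main}, adds two regularity conditions on the predictors and identifies all four components of the error, of orders
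\[
n^{-1/2},\qquad h_n,\qquad (nh_n^{k/2})^{-1},\qquad (nh_n^{(k+2)/4})^{-1}.
\]
It covers all bandwidths in \eqref{FBband}, and for $k\ge3$ all bandwidths with $h_n\to0$ and $nh_n^{k/2}\to\infty$. Terms of the last two types occur in the small bandwidth asymptotics of Cattaneo, Crump and Jansson \cite{CCJ} and Cattaneo and Jansson \cite{CJ} for other kernel estimators. The difficulty with CVE is that the parameter enters the kernel weights, and that nearly empty slices count as much as full ones.

\section{Motivation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. Let $f$ be the density of $X$, $\cX$ its support, and $f_U$ the density of $U^\top X$. Fix $V_0\in\spc(p,q)$ orthogonal to $B$, and identify $X$ with $(Z,W)=(B^\top X,V_0^\top X)$. Put
\[
\cZ=B^\top\cX,\qquad r(z)=\E(W\mid Z=z),\qquad \Omega(z)=\Var(W\mid Z=z).
\]
All results use the following assumptions.
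\begin{description}
\item[(A.1)] Model \eqref{model} holds, $\eta^2=\Var(\epsilon)>0$, and $\Sigma_g=\E\{\nabla g(Z)\nabla g(Z)^\top\}$ is positive definite.
\item[(A.2)] The link $g$ is continuously differentiable, and $\sqrt f$ is Lipschitz on $\real^p$.
\item[(A.3)] $\E\epsilon^8<\infty$.
\item[(A.4)] $\cX$ is compact.
\end{description}

\begin{remark}
The smoothness assumptions of \cite{FB} imply (A.2), because a compactly supported $C^2$ density satisfies Glaeser's inequality $\|\nabla f\|^2\le2f\sup\|\nabla^2f\|$. The condition on $\Sigma_g$ makes precise that $g$ depends on all its arguments. When $\cX$ is convex, it is necessary for $\spn\{B\}$ to be identifiable.
\end{remark}

The full expansion also uses the next two conditions. The second is close to part of condition (C1) in \cite{Xia}.
\begin{description}
\item[(A.5)] $\cX$ is convex, and $f(x)\ge c\dist(x,\partial\cX)^a$ on $\cX$ for some $a,c>0$.
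\item[(A.6)] The map $z\mapsto\E(X\mid U^\top X=z)$ is Lipschitz on $\{f_U>0\}$, uniformly over $U\in\spc(p,k)$ near $B$.
\end{description}
For example, the elliptical densities proportional to $(1-x^\top\Sigma_0^{-1}x)_+^a$, with $a\ge2$, satisfy all the conditions on $X$.

The population objective of CVE is $\E\Var(Y\mid U^\top X)=\eta^2+G_0(U)$, where $G_0(U)=\E\Var\{g(Z)\mid U^\top X\}$. Its curvature is described by the operator
\[
\cI A=\E\{\Omega(Z)\,A\,\nabla g(Z)\nabla g(Z)^\top\},\qquad A\in\real^{q\times k}.
\]

\begin{lemma}\label{lem:pop}
Assume (A.1), (A.2) and (A.4).
\begin{itemize}
\item[(a)] For $U\in\spc(p,k)$, $G_0(U)=0$ if and only if $\spn\{U\}=\spn\{B\}$.
\item[(b)] $\cI$ is positive definite.
\item[(c)] On $\{f_B>0\}$, $\|r(z')-r(z)\|\le C\|z'-z\|f_B(z)^{-1/2}$. Hence the Jacobian $J(z)\in\real^{q\times k}$ of $r$ exists almost everywhere on this set, and $\E\|J(Z)\|^2<\infty$.
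\end{itemize}
\end{lemma}

\begin{proof}
If $G_0(U)=0$, then $g(B^\top x)$ agrees with a function of $U^\top x$ almost everywhere on the open set $\{f>0\}$. For $v\perp\spn\{U\}$, its derivative $v^\top B\nabla g(B^\top x)$ vanishes there, so $B^\top v=0$ by (A.1). This gives (a). Since $X$ has a density, $\Omega(Z)$ is positive definite almost surely. Thus $\langle A,\cI A\rangle=0$ forces $A\nabla g(Z)=0$ almost surely, and $A=0$. For (c), (A.2), (A.4) and the Cauchy--Schwarz inequality give
\begin{equation}\label{TV}
\int|f(z',w)-f(z,w)|\,dw\le C\big\{\|z'-z\|f_B(z)^{1/2}+\|z'-z\|^2\big\}.
\end{equation}
Now use $f_B(z)\{r(z')-r(z)\}=\int\{w-r(z')\}\{f(z',w)-f(z,w)\}\,dw$, the boundedness of $r$, and Rademacher's theorem.
\end{proof}

\section{Estimation}

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$. The bandwidth $h_n$ is deterministic. We impose the two basic bandwidth conditions of \cite{FB} and one condition on the kernel.
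\begin{description}
\item[(H.1)] $h_n\to0$.
\item[(H.2)] $nh_n^{k/2}\to\infty$.
\item[(K)] $K:[0,\infty)\to(0,\infty)$ is $C^\infty$ and decays faster than every power. Each ratio $K^{(m)}/K$ grows at most polynomially.
\end{description}
Condition (K) asks for more smoothness than \cite{FB} does. It holds for the default kernel $e^{-t^2/2}$ of CVE and for $e^{-t}$. Put $\kappa(u)=K(\|u\|^2)$ for $u\in\real^k$, scale $K$ so that $\int\kappa=1$, and let
\[
\sigma_K^2=\int u_1^2\kappa(u)\,du,\qquad R_K=\int\kappa^2,\qquad \kappa_2=\kappa*\kappa .
\]

\subsection{The sample objective function}

For a $p\times k$ matrix $U$, let
\[
u_{ij}=\frac{U^\top(X_j-X_i)}{h_n^{1/2}},\qquad K_{ij}=\kappa(u_{ij}),\qquad S_i=\sum_{j=1}^nK_{ij},\qquad w_{ij}=\frac{K_{ij}}{S_i}.
\]

\begin{definition}[\cite{FB}]
The \textbf{conditional variance estimator} $\widehat B$ is any measurable minimizer over $\spc(p,k)$ of
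\[
L_n(U)=\frac1n\sum_{i=1}^n\Big\{\sum_jw_{ij}Y_j^2-\Big(\sum_jw_{ij}Y_j\Big)^2\Big\}.
\]
\end{definition}

In \cite{FB} the same function is written in terms of a basis of $\spn\{U\}^\perp$. It is a quadratic form in the responses, $nL_n=\mathbf Y^\top M\mathbf Y$, where
\[
M=\diag(c_j)-(t_{jl}),\qquad t_{jl}=\sum_iw_{ij}w_{il},\qquad c_j=\sum_iw_{ij}=\sum_lt_{jl}.
\]
Let $\bg$ have entries $g_j=g(Z_j)$. Then
\begin{equation}\label{condmean}
\E(L_n\mid X_1,\dots,X_n)=\eta^2+G-\frac{\eta^2}nT,\qquad G=\frac1n\bg^\top M\bg,\qquad T=\sum_{i,j}w_{ij}^2 .
\end{equation}
The terms $G$ and $T$ give rise, respectively, to the bias matrices
\[
\beta_1=\sigma_K^2\,\E\{J(Z)\nabla g(Z)\nabla g(Z)^\top\},\qquad
\beta_2=\frac{\eta^2R_K}2\int_{\cZ}J(z)\,dz .
\]
The first pulls the estimator toward projections along which the regression function is flatter. The second pulls it toward projections in which the predictors occupy a larger volume.

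\subsection{The rate and the limit distribution}

We measure the error by $\widehat\Delta=V_0^\top P_{\widehat B}B\in\real^{q\times k}$. For a consistent estimator, $\|P_{\widehat B}-P_B\|=\sqrt2\,\|\widehat\Delta\|\{1+o_P(1)\}$. The theorems below are proved in the Appendix.

\begin{thm}\label{thm:rate}
Under (A.1)--(A.4), (K), (H.1) and (H.2), CVE is consistent, and for every $\delta>0$,
\[
\cI\widehat\Delta=h_n\beta_1+o_P(h_n)+O_P\Big(\frac{n^\delta}{\sqrt n}+\frac{n^\delta}{nh_n^{(k+1)/2}}\Big).
\]
In particular, if $h_n\asymp n^{-2/(k+4)}$, then $h_n^{-1}\|P_{\widehat B}-P_B\|\to\sqrt2\,\|\cI^{-1}\beta_1\|$ in probability.
\end{thm}

To describe the random part of the error, let
\[
\Upsilon_n=\frac1{\sqrt n}\sum_{i=1}^n\epsilon_i\{W_i-r(Z_i)\}\nabla g(Z_i)^\top .
\]
Let $\Upsilon$ and $\Xi$ be independent centered normal $q\times k$ matrices such that, for all $E\in\real^{q\times k}$,
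\[
\Var\langle\Upsilon,E\rangle=\eta^2\langle E,\cI E\rangle,\qquad
\Var\langle\Xi,E\rangle=c_K\int_{\cZ}\tr\{E^\top\Omega(z)E\}\,dz,
\]
where
\[
c_K=\frac1{2k}\Big\{\Var(\epsilon^2)\int\|\nabla(\kappa-\kappa_2)\|^2+2\eta^4\int\|\nabla\kappa_2\|^2\Big\}.
\]

\begin{thm}\label{thm:main}
Assume (A.1)--(A.6), (K), (H.1) and (H.2). If $k\le2$, assume also that $h_n\ge n^{-\gamma}$ for large $n$, with some $\gamma<3/4$ when $k=1$ and some $\gamma<2/3$ when $k=2$. Then there are random matrices $\Xi_n$ such that $(\Upsilon_n,\Xi_n)\Rightarrow(\Upsilon,\Xi)$ and
\begin{equation}\label{expansion}
\cI\widehat\Delta=\frac{\Upsilon_n}{\sqrt n}+h_n\beta_1+\frac{\beta_2}{nh_n^{k/2}}+\frac{\Xi_n}{nh_n^{(k+2)/4}}
+o_P\Big(\frac1{\sqrt n}+h_n+\frac1{nh_n^{k/2}}+\frac1{nh_n^{(k+2)/4}}\Big).
\end{equation}
\end{thm}

\subsection{Bandwidth selection}

The following consequences are read off from \eqref{expansion}. For $k\ge3$, its two random terms are of smaller order than $h_n+(nh_n^{k/2})^{-1}$; see \eqref{dominate}.

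\begin{cor}\label{cor}
Suppose the assumptions of Theorem~\ref{thm:main} hold, and let $0<c<\infty$.
\begin{itemize}
\item[(a)] If $k=1$, $nh_n^2\to0$ and $nh_n^{3/2}\to\infty$, then $\sqrt n\,\widehat\Delta\Rightarrow N(0,\eta^2\cI^{-1})$.
\item[(b)] If $k=2$ and $\sqrt n\,h_n\to c$, then $\sqrt n\,\cI\widehat\Delta\Rightarrow\Upsilon+c\beta_1+c^{-1}(\beta_2+\Xi)$.
\item[(c)] If $k\ge3$ and $n^{2/(k+2)}h_n\to c$, then $n^{2/(k+2)}\cI\widehat\Delta\to c\beta_1+c^{-k/2}\beta_2$ in probability.
\item[(d)] Let $k\ge3$, and suppose the closed segment from $\beta_1$ to $\beta_2$ does not contain $0$. There are $C_1,C_2,C_3>0$ such that, for every bandwidth sequence satisfying (H.1) and (H.2), with probability tending to one,
\[
C_1n^{-2/(k+2)}\le C_2\Big(h_n+\frac1{nh_n^{k/2}}\Big)\le\|P_{\widehat B}-P_B\|\le C_3\Big(h_n+\frac1{nh_n^{k/2}}\Big).
\]
\end{itemize}
\end{cor}

The covariance $\eta^2\cI^{-1}$ in (a) is the efficiency bound of \cite{MaZhu} for homoscedastic errors. If $\beta_1\ne0$, a bandwidth of the recommended order $n^{-2/(k+4)}$ gives a slower rate than those in (a)--(c), for every $k$.

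\subsection{Standardized predictors}

Let $\Sigma=\Var(X)$. Under the linearity condition, $J$ equals the constant $J_0=V_0^\top\Sigma B(B^\top\Sigma B)^{-1}$, and
\[
\beta_1=\sigma_K^2J_0\Sigma_g,\qquad \beta_2=\tfrac12\eta^2R_K\vol(\cZ)J_0 .
\]
Because $\Sigma_g$ is positive definite, the two biases cannot cancel. Corollary~\ref{cor}(d) therefore applies, whatever the link, as soon as $V_0^\top\Sigma B\ne0$. On the other hand, both biases vanish if $\Sigma=I_p$.

Let $\widehat\Sigma$ be the sample covariance matrix of the predictors. The \textit{standardized CVE} minimizes $L_n(U)$ subject to $U^\top\widehat\Sigma U=I_k$. Equivalently, it applies CVE to $\widehat\Sigma^{-1/2}X_i$ and transforms the result back. Define its error $\widehat\Delta_{\rm st}$ in the same way as $\widehat\Delta$.

\begin{thm}\label{thm:std}
Assume (A.1)--(A.5), (K) and the linearity condition. Let $n^{-\gamma}\le h_n\le n^{-\gamma'}$ for large $n$, with $0<\gamma'\le\gamma<2/(k+2)$. Then, for every $k$, the standardized CVE is consistent and
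\[
\sqrt n\,\widehat\Delta_{\rm st}=\cI^{-1}\Upsilon_n+o_P(1)\Rightarrow N(0,\eta^2\cI^{-1}).
\]
\end{thm}

This range contains the recommended bandwidth. Xu, Jia, Chen and Chen \cite{Xu} found a related effect of standardization on smoothing bias, for a different criterion, with $k=1$ and normal predictors.

\section{Discussion}

For $k\le2$, CVE attains the parametric rate with a $C^1$ link and no trimming. For $k\ge3$, bias dominates its error in general. Avoiding the inversion of $\widehat\Sigma$, one of the attractions of CVE, thus has a cost. For elliptical predictors it can change the best rate from $n^{-1/2}$ to $n^{-2/(k+2)}$.

The lower bound in Corollary~\ref{cor}(d) concerns CVE only. Local linear methods can be faster when the link is smoother. As in \cite{FB}, we treat the global minimizer and bounded predictors. We do not treat compactly supported kernels, and for $k\le2$ we do not obtain the limit law for bandwidths below the range of Theorem~\ref{thm:main}.

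\section{Appendix}

We first bound the weights and the random fluctuation of $L_n$. We then expand the gradients of the two bias terms and of the fluctuation, and finally solve the first order condition. Assumptions (A.1)--(A.4), (K), (H.1) and (H.2) hold throughout.

\medskip\noindent\textit{Notation.} Put
\begin{gather*}
b=h_n^{1/2},\qquad N=nb^k,\qquad \tau=b^2+N^{-1},\qquad \rho=(\tau/n)^{1/2}+n^{-3/4},\\
s=\|U-B\|+b,\qquad z_j=U^\top X_j,\qquad \Lambda_{ij}=1+\|u_{ij}\|^2,\qquad \omega(u)=(1+\|u\|^2)^{-k-2}.
\end{gather*}
The matrix $U$ ranges over an arbitrary fixed compact set of matrices of rank $k$, and bounds are uniform in $U$. The positive constants $c,C$ and the exponent $m$ may change between occurrences, and $\delta>0$ is arbitrary. We may assume that $g$ has compact support.

For a possibly random $y>0$, write $x\prec y$, or $x=O_\prec(y)$, if $\|x/y\|_{L^d}\le C_{d,\delta}n^\delta$ for all $d$ and $\delta$, uniformly in all indices. This is a moment version of the stochastic domination of \cite{EKY}. It is preserved by products, and by sums and maxima of polynomially many terms.

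\medskip\noindent\textit{Truncation.} By (A.3), $\max_j|\epsilon_j|\le n^{1/8}$ with probability tending to one. Also, $L_n$ is invariant under a common shift of the responses. We therefore truncate the errors at $n^{1/8}$ and recenter them. From now on $|\epsilon_j|\le2n^{1/8}$, and $\eta^2$ denotes the new variance. The eighth moments stay bounded, the second and fourth moments converge to their original values, and $\Upsilon_n$ changes by $o_P(1)$. None of the conclusions is affected.

\medskip\noindent\textit{Two moment inequalities.} Let $d\ge2$. For independent centered vectors with $\|x_j\|\le M_0$, Rosenthal's inequality holds with a constant free of the dimension \cite{Pinelis}:
\begin{equation}\label{Ros}
\Big\|\sum_jx_j\Big\|_{L^d}\le C_d\Big\{\Big(\sum_j\E\|x_j\|^2\Big)^{1/2}+M_0\Big\}.
\end{equation}
If $\Phi$ is a function of independent variables and $\Phi^{(j)}$ does not depend on the $j$th, then
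\begin{equation}\label{ES}
\|\Phi-\E\Phi\|_{L^d}\le C_d\Big\|\Big\{\sum_j(\Phi-\Phi^{(j)})^2\Big\}^{1/2}\Big\|_{L^d}.
\end{equation}
This is a moment form of the Efron--Stein inequality; compare \cite{BBLM}. Indeed, the Doob martingale differences of $\Phi$ are $(\E_j-\E_{j-1})(\Phi-\Phi^{(j)})$, where $\E_j$ conditions on the first $j$ variables. Apply Burkholder's inequality and then Stein's inequality $\|(\sum_j|\E_jx_j|^2)^{1/2}\|_{L^d}\le C_d\|(\sum_jx_j^2)^{1/2}\|_{L^d}$, which holds for any filtration and any random variables $x_j$ \cite[Ch.~IV]{Stein}.

\subsection*{Auxiliary lemmas}

Let $\lambda_i=\sum_jw_{ij}\Lambda_{ij}^m$, $\bar g_i=\sum_jw_{ij}g_j$, $v_i=\sum_jw_{ij}(g_j-\bar g_i)^2$ and $T_i=\sum_jw_{ij}^2$. Then $G=n^{-1}\sum_iv_i$ and $T=\sum_iT_i$. A superscript $(j)$ means that observation $j$ is deleted, while the factor $n^{-1}$ is kept. The first lemma replaces trimming. It starts from a covering argument of the kind used in \cite{DW}.

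\begin{lemma}\label{lem:weights}
The following bounds hold for every sample in $\cX$. Derivatives are taken in $U$.
\begin{itemize}
\item[(a)] For all $m$ and $d$, $\ w_{ij}\Lambda_{ij}^m\le C\omega(u_{ij})/S_i$, $\ \sum_iw_{ij}\Lambda_{ij}^m\le C$, $\ \sum_i\lambda_i^d\le Cn$, and $\max_i\lambda_i\le Cn^\delta$. Moreover, $T\le C\sum_iS_i^{-1}\le Cb^{-k}$.
\item[(b)] For every multi-index $\alpha$ and some $m=m(\alpha)$,
\[
|\partial^\alpha w_{ij}|\le Cb^{-|\alpha|}w_{ij}\Lambda_{ij}^m\lambda_i,\qquad
|\partial^\alpha G|\le Cb^{-|\alpha|}s^2,\qquad
|\partial^\alpha T|\le Cn^\delta b^{-k-|\alpha|}.
\]
\item[(c)] $\sum_j(G-G^{(j)})^2\le Cs^4/n$ and $\sum_j(T-T^{(j)})^2\le C\sum_iS_i^{-2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first bound follows from (K). Partition $\real^k$ into cubes $Q$ of side $b$, and let $n_Q$ count the $z_j$ in $Q$. If $z_i\in Q$, then $S_i\ge cn_Q$, so $\sum_{z_i\in Q}S_i^{-1}\le C$. At most $Cb^{-k}$ cubes are occupied, and $\sum_Q\sup_{z\in Q}\omega((z-z_j)/b)\le C$. This bounds $\sum_iS_i^{-1}$ and the column sums. By Jensen's inequality, $\sum_i\lambda_i^d\le\sum_{i,j}w_{ij}\Lambda_{ij}^{md}\le Cn$. Taking $d$ large bounds the maximum.

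(b) By (K) and (A.4), $|\partial^\alpha K_{ij}|\le Cb^{-|\alpha|}K_{ij}\Lambda_{ij}^m$. The quotient rule and Jensen's inequality give the bound for $w_{ij}$. Next, $|g_j-g_i|\le Cs\Lambda_{ij}$. Differentiate $G=(2n)^{-1}\sum_{i,j,l}w_{ij}w_{il}(g_j-g_l)^2$ and $T$, and use (a).

(c) For $i\ne j$, the weight $w_{ij}\le K_{ij}/\{K_{ij}+\kappa(0)\}$ is bounded away from one, and
\[
v_i-v_i^{(j)}=\frac{w_{ij}(g_j-\bar g_i)^2}{(1-w_{ij})^2}-\frac{w_{ij}v_i}{1-w_{ij}},\qquad
T_i^{(j)}=\frac{T_i-w_{ij}^2}{(1-w_{ij})^2}.
\]
Hence $n|G-G^{(j)}|\le Cs^2(\lambda_j+\sum_iw_{ij}\Lambda_{ij}^m\lambda_i)$ and $|T-T^{(j)}|\le C(S_j^{-1}+\sum_iw_{ij}S_i^{-1})$. Square, apply Cauchy--Schwarz with (a), and sum over $j$.
\end{proof}

Let $V$ be an orthonormal basis of $\spn\{U\}^\perp$. Put $\nu_j=Nf_U(z_j)$ and $e_j=\{\tau/f_U(z_j)\}^{1/2}$. Note that $\nu_j^{-1}\le e_j^2$ and $\E e_j^2\le C\tau$. The sample near $z_j$ and its idealization are described by the measures
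\[
\mu_j=\nu_j^{-1}\sum_l\delta_{(u_{jl},V^\top X_l)},\qquad
\mu_j^0(du,dw)=du\;\Pb(V^\top X\in dw\mid U^\top X=z_j).
\]

\begin{lemma}\label{lem:local}
Condition on $X_j$ and on at most one other predictor, and suppose $e_j\le1$. If $|\phi(u,w)|\le\omega(u-u_0)$, where $\phi$ and $u_0$ may depend on the conditioning variables, then the conditional $L^d$ norm of $\int\phi\,d(\mu_j-\mu_j^0)$ is at most $C_de_j(1+\|u_0\|^2)$.
\end{lemma}

\begin{proof}
Inequality \eqref{TV} holds uniformly in $U$ for the density of $(U^\top X,V^\top X)$. For $z=z_j$ and $z'=z_j+bu$, its right side is at most $Ce_j(1+\|u\|^2)f_U(z_j)$. This bounds the conditional mean, since the one or two fixed observations change it by $O(\nu_j^{-1}+n^{-1}(1+\|u_0\|^2))$. It also bounds the variance by $C(1+\|u_0\|^2)/\nu_j$. Each summand is at most $\nu_j^{-1}$ in absolute value, so \eqref{Ros} completes the proof.
\end{proof}

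Let $x_{ij}=1-S_i/\nu_j$. On $\{e_j\le1\}$, Lemma~\ref{lem:local} and $S_i\ge\kappa(0)$ give
\begin{equation}\label{localbounds}
x_{ij}\prec e_j\Lambda_{ij},\qquad
\frac1{\nu_j}\sum_i\omega(u_{ij})\prec1,\qquad
\frac1{S_i}=\frac{1+x_{ij}}{\nu_j}+\frac{x_{ij}^2}{S_i}\prec e_j^2\Lambda_{ij}^2 .
\end{equation}
Call $j$ \textit{regular} if $f_U(z_j)\ge\tau^{1/2}$, that is, if $e_j\le\tau^{1/4}$. Let $\chi_j$ be the indicator of this event, and put $\pi_j=\chi_je_j^4+(1-\chi_j)\min(1,e_j^2)$.

\begin{lemma}\label{lem:boundary}
Under (A.5), $f_U(z)\ge c\dist(z,\partial(U^\top\cX))^{a+q}$ on $U^\top\cX$, and $\sum_j\pi_j\prec1+n\tau^{1+c}$.
\end{lemma}

\begin{proof}
Let $\cX$ contain a ball with center $x_0$ and radius $r_0$. Write $z=U^\top\{(1-t)x_1+tx_0\}$ with $x_1\in\cX$, $U^\top x_1\in\partial(U^\top\cX)$ and $t\in[0,1]$. Then $t\ge c\dist(z,\partial(U^\top\cX))$. By convexity, $\cX$ contains the ball of radius $tr_0$ about $(1-t)x_1+tx_0$, and $f\ge ct^a$ on the concentric ball of half that radius. Integration over the fiber gives $f_U(z)\ge ct^{a+q}$.

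The $t$-neighborhood of the boundary of a bounded convex set has volume $O(t)$. Hence $\vol\{0<f_U<t\}\le Ct^{1/(a+q)}$, and
\[
\E\pi_j\le\tau^{1/2}\E e_j^2+\tau\vol\{0<f_U<\tau^{1/2}\}\le C\tau^{1+c}.
\]
Now apply \eqref{Ros} to the independent variables $\pi_j\in[0,1]$.
\end{proof}

\subsection*{Uniform convergence of the objective function and its derivatives}

Write $\bar G=\E G$, $\bar T=\E T$, $\beps=(\epsilon_j)$ and $D=M-I_n$, so that $\tr D=-T$. Then
\begin{align}
L_n&=n^{-1}\|\beps\|^2+\bar G-\eta^2\bar T/n+F_n,\label{decomp}\\
F_n&=(G-\bar G)+\frac2n\beps^\top M\bg+\frac1n(\beps^\top D\beps-\eta^2\tr D)-\frac{\eta^2}n(T-\bar T).\label{Fn}
\end{align}

\begin{thm}\label{thm:fluct}
For $|\alpha|\le2$,
\begin{equation}\label{fluct}
\sup_U\frac{b^{|\alpha|}|\partial^\alpha F_n(U)|}{n^{-1/2}\|U-B\|+\rho}\prec1,
\qquad\text{and}\qquad
\sup_{U\ne B}\frac{\|\nabla F_n(U)-\nabla F_n(B)\|}{\|U-B\|}\prec\frac\rho{b^2}.
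\end{equation}
Moreover, $\nabla(G-\bar G)(B)\prec b/\sqrt n$. Under (A.5), $\nabla(T-\bar T)(B)\prec b^{-1}(1+n\tau^{1+c})^{1/2}$.
\end{thm}

\begin{proof}
First fix $U$. By \eqref{ES} and Lemma~\ref{lem:weights}, $G-\bar G\prec s^2/\sqrt n$ and $T-\bar T\prec b^{-k/2}$. Since $S_j^{-2}\prec\pi_j$ by \eqref{localbounds}, under (A.5) we also have $T-\bar T\prec(1+n\tau^{1+c})^{1/2}$. Next, $(M\bg)_j=\sum_iw_{ij}(g_j-\bar g_i)$ is bounded by $Cn^\delta s$. Thus \eqref{Ros}, applied given the predictors, yields $\beps^\top M\bg\prec s\sqrt n$.

The matrix $(w_{ij})$ has bounded row and column sums, and hence bounded operator norm. Therefore $D$ has bounded operator norm and $\sum_{j,l}t_{jl}^2\le CT$. The identity $c_j-1=\sum_iw_{ij}x_{ij}-x_{jj}$ and $c_j\le C$ give $c_j-1\prec\min(1,e_j)$. It follows from \eqref{Ros} that $\|D\|^2\prec n\tau$.

By \eqref{Ros}, the diagonal of $D$ contributes $O_\prec(\sqrt{n\tau}+n^{1/4})$ to $\beps^\top D\beps-\eta^2\tr D$. For the off-diagonal part $D_0$, decoupling \cite[Thm.~6.1.1]{Vershynin} gives $\|\beps^\top D_0\beps\|_{L^d}\le4\|\tilde\beps^\top D_0\beps\|_{L^d}$, with $\tilde\beps$ an independent copy of $\beps$. Applying \eqref{Ros} first in $\tilde\beps$ and then in $\beps$ gives
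\[
\tilde\beps^\top D_0\beps\prec1+\|D_0\beps\|+n^{1/8}\max_j|(D_0\beps)_j|\prec\sqrt{n\tau}+n^{1/4}.
\]
Altogether, $F_n(U)\prec\sigma(U):=n^{-1/2}\|U-B\|+\rho$.

We pass to derivatives by interpolation. Let $\phi(y)=F_n(U+by)$ on the unit ball of $\real^{p\times k}$. On this ball $\sigma(U+by)\asymp\sigma(U)$, so $\|\phi\|_{L^2(dy)}\prec\sigma(U)$. Lemma~\ref{lem:weights} and the truncation give the deterministic bound $\|\phi\|_{C^m}\le C_mn$ for every $m$. By the Gagliardo--Nirenberg inequality, for every $\theta\in(0,1)$ there is an $m$ with
\[
\|\phi\|_{C^2}\le C\|\phi\|_{L^2(dy)}^{1-\theta}\|\phi\|_{C^m}^\theta .
\]
Since $\sigma\ge n^{-1}$ and $\theta$ is arbitrary, $\|\phi\|_{C^2}\prec\sigma(U)$. By (H.2), polynomially many balls of radius $b$ cover the range of $U$. This proves the first bound in \eqref{fluct}. The second follows from the case $|\alpha|=2$ when $\|U-B\|\le b$, and from the case $|\alpha|=1$ otherwise, because $\rho\ge b/\sqrt n$. The same interpolation, applied to $G-\bar G$ and $T-\bar T$, proves the remaining claims.
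\end{proof}

\subsection*{The two biases}

For $A\in\real^{q\times k}$, let $O_A=\exp(V_0AB^\top-BA^\top V_0^\top)$ and $U_A=O_AB$. As $A$ ranges over a sufficiently large ball, $\spn\{U_A\}$ ranges over all $k$-dimensional subspaces. Near $A=0$ this is a chart, and
\[
U_A=B+V_0A+O(\|A\|^2),\qquad V_0^\top P_{U_A}B=A+O(\|A\|^2).
\]
We write $\bar G(A)$ for $\bar G(U_A)$, and likewise for other functions of $U$. The gradient in $A$ is $\nabla_A$, and $\partial_E$ is the derivative in $A$ in a fixed direction $E$.

\begin{lemma}\label{lem:G}
\begin{itemize}
\item[(a)] $\bar G(A)\to G_0(A)$ locally uniformly, and $G_0(A)$ is continuous.
\item[(b)] $\nabla_A\bar G(0)=-2b^2\beta_1+o(b^2)$.
\item[(c)] If $A_n\to0$, then $\nabla_A\bar G(A_n)-\nabla_A\bar G(0)=2\cI A_n+o(\|A_n\|)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A_n\to A$, and take $U=U_{A_n}$ and $V=O_{A_n}V_0$. The rotated predictors $O_{A_n}^\top X_j$ have density $f(O_{A_n}\cdot)$, which converges uniformly to $f(O_A\cdot)$. Condition on $O_{A_n}^\top X_1=(z,w_1)$, a point where the limit density is positive. Then $e_1\to0$. If $\phi_n\to\phi$ pointwise, with a common polynomial bound in $u$, Lemma~\ref{lem:local} and dominated convergence give
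\begin{equation}\label{LLN}
\sum_jw_{1j}\phi_n(u_{1j},V^\top X_j)\to\iint\phi(u,w)\kappa(u)\,du\,\Pb_A(dw\mid z)\quad\text{in probability},
\end{equation}
where $\Pb_A(\cdot\mid z)$ is the conditional law under $f(O_A\cdot)$.

(a) By \eqref{LLN}, the bounded variable $v_1$ tends to $\Var\{g(Z)\mid U_A^\top X=z\}$. Hence $\bar G(A_n)=\E v_1\to G_0(A)$. As this holds whenever $A_n\to A$, (a) follows.

(b) We have $\partial_Ev_1=S_1^{-1}\sum_j\partial_EK_{1j}\{(g_j-\bar g_1)^2-v_1\}$. At $A=0$,
\begin{equation}\label{dK}
\partial_EK_{ij}=b^{-1}\nabla\kappa(u_{ij})^\top E^\top(W_j-W_i).
\end{equation}
Taking the expectation given $Z_1,\dots,Z_n$ replaces each $W_j$ by $r(Z_j)$. By Lemma~\ref{lem:pop}(c), the resulting variable, divided by $b^2$, is bounded by $C\lambda_1f_B(Z_1)^{-1/2}$. This is bounded in $L^{3/2}$, since $\E\lambda_1^6\le C$ and $\E f_B(Z)^{-1}<\infty$. At a point $z$ where $r$ is differentiable, \eqref{LLN} and integration by parts show that its limit is
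\[
\int\nabla\kappa(u)^\top E^\top J(z)u\,\big\{(\nabla g(z)^\top u)^2-\sigma_K^2\|\nabla g(z)\|^2\big\}\,du
=-2\sigma_K^2\nabla g(z)^\top E^\top J(z)\nabla g(z).
\]
Uniform integrability gives (b).

(c) We move the dependence on $A$ from the weights to the density. Write $\bar G(A)$ as an integral over the rotated predictors $x_1,\dots,x_n$, with density $\prod_jf(O_Ax_j)$. The weights are then free of $A$, and $g_j=g(B^\top O_Ax_j)$. The score $\ell(x)=\partial_Ef(O_Ax)/f(O_Ax)$ has mean zero and, by (A.2) and (A.4), bounded variance. Differentiation under the integral gives
\[
\partial_E\bar G(A)=2\E\sum_jw_{1j}(g_j-\bar g_1)\partial_Eg_j+\sum_j\E\{(G-G^{(j)})\ell(x_j)\}.
\]
The last sum is $O(s^2)$ by Cauchy--Schwarz and Lemma~\ref{lem:weights}(c).

Let $s_n=\|A_n\|+b$, and pass to a subsequence on which $A_n/s_n\to A_*$ and $b/s_n\to b_*$. As functions of the local coordinates $(u,w)$ of observation $j$,
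\[
(g_j-g_1)/s_n\to\nabla g(z)^\top\{b_*u-A_*^\top(w-w_1)\},\qquad
\partial_Eg_j\to-\nabla g(z)^\top E^\top w .
\]
Under the limit law in \eqref{LLN}, $u$ and $w$ are independent. So the weighted covariance $s_n^{-1}\sum_jw_{1j}(g_j-\bar g_1)\partial_Eg_j$ tends to $\nabla g(z)^\top A_*^\top\Omega(z)E\nabla g(z)$. It is bounded by $C\lambda_1$, and therefore
\[
\nabla_A\bar G(A_n)=2\cI A_n+o(\|A_n\|+b).
\]
Together with (b), this proves (c) when $\|A_n\|\ge b$. It also shows that $y\mapsto b^{-1}(\nabla_A\bar G)(by)-2\cI y$ tends to zero uniformly on $\|y\|\le2$. The second derivatives of this function are bounded, by Lemma~\ref{lem:weights}(b). Its first derivatives thus tend to zero uniformly on $\|y\|\le1$, which proves (c) when $\|A_n\|\le b$.
\end{proof}

\begin{lemma}\label{lem:T}
Assume (A.5), (A.6) and $b\le n^{-c}$. If $A_n\to0$, then $b^k\nabla_A\bar T(A_n)\to R_K\int_\cZ J(z)\,dz$.
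\end{lemma}

\begin{proof}
Let $U=U_{A_n}$ and $y_n(z)=(\partial_EU_{A_n})^\top\E(X\mid U^\top X=z)$. These functions are uniformly Lipschitz by (A.6). By continuity of $f$, they converge to $E^\top r$ locally uniformly in the interior of $\cZ$. Differentiating $T_i$ and conditioning on $z_1,\dots,z_n$ gives $\partial_E\bar T(A_n)=\E\sum_i\Gamma_i$, where
\[
\Gamma_i=\frac2{S_i}\sum_j(w_{ij}-T_i)\nabla\kappa(u_{ij})^\top\frac{y_n(z_j)-y_n(z_i)}b,\qquad |\Gamma_i|\le\frac{C\lambda_i}{S_i}.
\]
Fix $t>0$. Let $\varphi$ be a smooth function with values in $[0,1]$ and compact support in the interior of $\cZ$, equal to one at the points of $\cZ$ farther than $t$ from $\partial\cZ$.

\textit{Boundary part.} For a cube $Q$ of side $b$ that meets $U^\top\cX$, let $z_Q$ be its center, $d_Q=\dist(z_Q,\partial(U^\top\cX))$ and $\bar S_Q=\sum_j\omega((z_j-z_Q)/b)$. Then $\E\bar S_Q\le CN$. For $z_i\in Q$ and $0<\theta<1/2$, Jensen's inequality gives $\lambda_i\le C_\theta(\bar S_Q/n_Q)^\theta$. By H\"older's inequality,
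\[
\E\sum_{z_i\in Q}|\Gamma_i|\le C_\theta\{N\,\E(1+n_Q)^{-1}\}^\theta .
\]
If $d_Q\ge Cb$, the expression in braces is at most $N/\E n_Q\le Cd_Q^{-a-q}$, by Lemma~\ref{lem:boundary}. Otherwise it is at most $N\le b^{-1/c}$. For small $\theta$ the right side is thus at most $C(d_Q+b)^{-1/2}$. Summing over the cubes near the convex boundary gives
\[
\limsup_nb^k\,\E\sum_i\{1-\varphi(z_i)\}|\Gamma_i|\le C\sqrt t .
\]

\textit{Interior part.} We have $b^k\E\sum_i\varphi(z_i)\Gamma_i=\int\varphi(z)\E(\nu_1\Gamma_1\mid z_1=z)\,dz$. On the support of $\varphi$, the density $f_U$ is bounded below. There $S_1$ dominates a constant times $1+\mathrm{Binomial}(n-1,cb^k)$, so $\nu_1/S_1$ has bounded conditional moments of every order. The variable $\nu_1\Gamma_1$ is a polynomial in $\nu_1/S_1$ and in integrals against $\mu_1$. Lemma~\ref{lem:local} therefore gives, uniformly on the support of $\varphi$,
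\[
\E(\nu_1\Gamma_1\mid z_1=z)=2\int\{\kappa(u)-R_K\}\nabla\kappa(u)^\top\frac{y_n(z+bu)-y_n(z)}b\,du+o(1),
\]
where $y_n$ is extended to $\real^k$ with the same Lipschitz constant. Moving the difference quotient onto $\varphi$, passing to the limit, and integrating by parts shows that
\[
\int\varphi(z)\frac{y_n(z+bu)-y_n(z)}b\,dz\to\int\varphi(z)E^\top J(z)u\,dz .
\]
The left side is bounded by $C\|u\|$. Finally, $\int\nabla(\kappa^2-2R_K\kappa)(u)\,u^\top du=R_KI_k$. The interior part thus tends to $R_K\int\varphi\tr(E^\top J)$. Let $t\to0$.
\end{proof}

\subsection*{The two normal terms}

In this part $U=B$. Fix $E$, and put $\xi_j=E^\top W_j$. For $j\ne l$, define
\begin{align*}
H_{jl}&=\frac{\chi_j}{\nu_j}\big\{(\epsilon_j^2-\eta^2)\nabla(\kappa-\kappa_2)(u_{jl})-\epsilon_j\epsilon_l\nabla\kappa_2(u_{jl})\big\}^\top(\xi_l-\xi_j),\\
H_j^0&=\E(H_{jl}\mid X_j,\epsilon_j),\qquad
\langle\Xi_n,E\rangle=-\frac{b^{k/2}}2\sum_{j\ne l}(H_{jl}-H_j^0).
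\end{align*}
The last expression is linear in $E$, so it defines $\Xi_n$. It is a degenerate $U$-statistic, because $\E(H_{jl}\mid X_l,\epsilon_l)=0$.

\begin{lemma}\label{lem:linear}
Assume (A.5) and $\tau\le n^{-c}$. Then
\[
\nabla_AF_n(0)=-\frac{2\Upsilon_n}{\sqrt n}-\frac{2\Xi_n}{nb^{1+k/2}}+o_P\Big(\frac1{\sqrt n}+\frac1{nb^{1+k/2}}\Big).
\]
\end{lemma}

\begin{proof}
The scale of the remainder is of the same order as $\sqrt{n\tau}/(nb)$. Both $\tau^{-1}$ and $n\tau\ge b^{-k}$ grow at least like a power of $n$. By Theorem~\ref{thm:fluct}, the gradients of the first and last terms of \eqref{Fn} are negligible. We treat the other two terms in four steps.

A prime denotes $b\,\partial_E$ at $A=0$, so $K_{ij}'=K_{ji}'=\nabla\kappa(u_{ij})^\top(\xi_j-\xi_i)$. Since $\int\nabla\kappa=0$, Lemma~\ref{lem:local} gives $S_i'/\nu_j\prec e_j\Lambda_{ij}$ on $\{e_j\le1\}$. Also $|S_i'/S_i|\le Cn^\delta$ always.

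\textit{Step 1: a bound for every row of $D'$.} We have
\[
c_j'=\frac{S_j'}{\nu_j}+\sum_ix_{ij}\frac{K_{ij}'}{S_i}-\sum_iw_{ij}\Big(\frac{S_i'}{\nu_j}+x_{ij}\frac{S_i'}{S_i}\Big).
\]
Thus $c_j'\prec e_j$ on $\{e_j\le1\}$, and $c_j'\prec1$ always by Lemma~\ref{lem:weights}. The same lemma and Cauchy--Schwarz give $\sum_l(t_{jl}')^2\prec\sum_iw_{ij}\Lambda_{ij}^m/S_i$. By \eqref{localbounds},
\begin{equation}\label{rows}
\sum_l(D_{jl}')^2\prec\min(1,e_j^2).
\end{equation}

\textit{Step 2: expansion of the regular rows.} Let $j$ be regular. In the identity
\[
\nu_j/S_i=1+x_{ij}+\dots+x_{ij}^{m-1}+x_{ij}^m\nu_j/S_i,
\]
take $m$ so large that $\tau^{(m-2)/4}\le1/n$. As $\nu_j/S_i\le Cn$, we obtain
\begin{equation}\label{inverse}
\nu_j/S_i=1+x_{ij}+O_\prec(e_j^2\Lambda_{ij}^m).
\end{equation}
Inserting this in $c_j'=\sum_i(K_{ij}'/S_i-K_{ij}S_i'/S_i^2)$ gives $c_j'=\Psi(\mu_j)+O_\prec(e_j^2)$. Here, with $\xi=E^\top w$ and $\tilde\xi=E^\top\tilde w$,
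\begin{align*}
\Psi(\mu)={}&2\int\nabla\kappa(u)^\top(\xi-\xi_j)\,d\mu(u,w)\\
&-\iint\big\{\nabla\kappa(u)^\top(\xi-\xi_j)\kappa(\tilde u-u)+\kappa(u)\nabla\kappa(\tilde u-u)^\top(\tilde\xi-\xi)\big\}\,d\mu(u,w)\,d\mu(\tilde u,\tilde w).
\end{align*}
Expand $\Psi$ about $\mu_j^0$. The constant term is zero. The linear term has kernel $\nabla(\kappa-\kappa_2)(u)^\top(\xi-\xi_j)$, whose $\mu_j^0$-integral is zero.

The kernel of the quadratic term is a finite sum of Schwartz functions of $(u,\tilde u)$, each multiplied by a bounded function of $w$ and a bounded function of $\tilde w$. By Fourier inversion, such a Schwartz function is an absolutely convergent mixture of the products $\omega(u)e^{\mathrm i\theta^\top u}\,\omega(\tilde u)e^{\mathrm i\tilde\theta^\top\tilde u}$. Lemma~\ref{lem:local} and the inequalities of Minkowski and H\"older show that the quadratic term is $O_\prec(e_j^2)$. Therefore
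\begin{equation}\label{cprime}
c_j'=\nu_j^{-1}\sum_l\nabla(\kappa-\kappa_2)(u_{jl})^\top(\xi_l-\xi_j)+O_\prec(e_j^2).
\end{equation}

Similarly,
\[
t_{jl}'=\sum_i\frac{K_{ij}'K_{il}+K_{ij}K_{il}'}{S_i^2}-2\sum_i\frac{K_{ij}K_{il}S_i'}{S_i^3},
\]
and $\Lambda_{ij}^m\Lambda_{il}^mK_{ij}K_{il}\le C\omega(u_{ij})\omega(u_{jl})^2$. Apply \eqref{inverse}, and then Lemma~\ref{lem:local} given $X_j$ and $X_l$. Since $\nabla\kappa*\kappa=\nabla\kappa_2$, this gives for all $l$, including $l=j$,
\begin{equation}\label{tprime}
\nu_jt_{jl}'=\nabla\kappa_2(u_{jl})^\top(\xi_l-\xi_j)+O_\prec\big(e_j\omega(u_{jl})^2\big).
\end{equation}

\textit{Step 3: the term linear in the errors.} We have $(\partial_EM\bg)_j=\sum_lt_{jl}'(g_j-g_l)/b$. For regular $j$, \eqref{tprime} and Lemma~\ref{lem:local} show that this equals
\[
\int\nabla\kappa_2(u)^\top E^\top\{W_j-r(Z_j)\}\frac{g(Z_j+bu)-g(Z_j)}b\,du+O_\prec(\tau^{1/4}).
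\]
By uniform continuity of $\nabla g$, the integral is $-\{W_j-r(Z_j)\}^\top E\nabla g(Z_j)+o(1)$, uniformly in $j$. An index is irregular with probability $O(\tau^{1/2})$, and $|(\partial_EM\bg)_j|\le Cn^\delta$ always. Computing the variance given the predictors yields
\[
\frac2n\beps^\top\partial_EM\bg=-\frac2{\sqrt n}\langle\Upsilon_n,E\rangle+o_P(n^{-1/2}).
\]

\textit{Step 4: the term quadratic in the errors.} Form $\tilde D$ from $D'=\diag(c_j')-(t_{jl}')$ by setting the irregular rows to zero and keeping only the leading terms of \eqref{cprime} and \eqref{tprime} in the regular rows. These expansions, \eqref{rows} and Lemma~\ref{lem:boundary} give
\[
\|D'-\tilde D\|^2\prec\sum_j\pi_j\prec1+n\tau^{1+c}.
\]
Given the predictors, $\beps^\top(D'-\tilde D)\beps$ has variance at most $C\|D'-\tilde D\|^2=o_P(n\tau)$. Hence
\[
\beps^\top D'\beps-\eta^2\tr D'=\sum_{j\ne l}H_{jl}+o_P(\sqrt{n\tau}).
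\]
It remains to remove the projections $H_j^0$. We have
\[
nH_j^0=\frac{\chi_j(\epsilon_j^2-\eta^2)}{f_B(Z_j)}\int\nabla(\kappa-\kappa_2)(u)^\top\Big\{\int(E^\top w-\xi_j)f(Z_j+bu,w)\,dw\Big\}du .
\]
By \eqref{TV}, this is at most $Cb|\epsilon_j^2-\eta^2|f_B(Z_j)^{-1/2}$ in absolute value. The inner integral is a Lipschitz function of $Z_j+bu$, and $\nabla(\kappa-\kappa_2)$ integrates affine functions to zero. So $nH_j^0=o(b)$ almost surely, by Rademacher's theorem. Dominated convergence gives $\E(nH_j^0)^2=o(b^2)$. The $H_j^0$ are independent and centered, so $(n-1)\sum_jH_j^0=o_P(b\sqrt n)=o_P(\sqrt{n\tau})$. Division by $nb$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:CLT}
Under (A.5), $(\Upsilon_n,\Xi_n)\Rightarrow(\Upsilon,\Xi)$.
\end{lemma}

\begin{proof}
Let $E\ne0$, and replace $\chi_j$ by $1\{f_B(Z_j)\ge t\}$ for a small fixed $t>0$. By degeneracy and \eqref{TV}, the resulting change in $\langle\Xi_n,E\rangle$ has variance at most
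\[
Cb^kn^2\,\E\big[H_{12}^21\{f_B(Z_1)<t\}\big]\le C\vol\{0<f_B<t\}.
\]
This tends to zero with $t$, so it suffices to treat the modified statistic and then let $t\to0$.

For fixed $t$, the terms $H_j^0$ do not affect the limiting variance. Put $I_t=(2/k)\int_{\{f_B\ge t\}}\tr(E^\top\Omega E)\,dz$. The substitution $Z_2=Z_1+bu$ and radial symmetry give
\begin{align*}
b^kn^2\,\E H_{12}^2&\to I_t\Big\{\Var(\epsilon^2)\int\|\nabla(\kappa-\kappa_2)\|^2+\eta^4\int\|\nabla\kappa_2\|^2\Big\},\\
b^kn^2\,\E H_{12}H_{21}&\to I_t\,\eta^4\int\|\nabla\kappa_2\|^2 .
\end{align*}
One quarter of the sum of these limits tends to $\Var\langle\Xi,E\rangle$ as $t\to0$.

Let $\mathsf H_{jl}=H_{jl}+H_{lj}-H_j^0-H_l^0$, and let $\mathsf G_{12}$ be the expectation of $\mathsf H_{13}\mathsf H_{23}$ given observations 1 and 2. Hall \cite[Thm.~1]{Hall} shows that, for a symmetric degenerate kernel, the condition
\[
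(\E\mathsf G_{12}^2+n^{-1}\E\mathsf H_{12}^4)/(\E\mathsf H_{12}^2)^2\to0
\]
implies that $\sum_{l<j}\mathsf H_{jl}$, divided by its standard deviation $\sigma_n$, is asymptotically standard normal. He does so by verifying the Lindeberg and conditional variance conditions for the martingale differences $\sum_{l<j}\mathsf H_{jl}$, $j\le n$. In our case
\[
|\mathsf H_{12}|\le C_tN^{-1}(1+\epsilon_1^2)(1+\epsilon_2^2)\{\omega(u_{12})+b^k\}.
\]
Hence $\E\mathsf H_{12}^4=O(N^{-4}b^k)$ by (A.3), and $\E\mathsf G_{12}^2=O(N^{-4}b^{3k})$. Since $\E\mathsf H_{12}^2\asymp N^{-2}b^k$, Hall's ratio is $O(b^k+N^{-1})\to0$.

For joint convergence, write a linear functional of $\Upsilon_n$ as $n^{-1/2}\sum_j\ell_j$, and add $n^{-1/2}\ell_j$ to the $j$th normalized martingale difference. The Lindeberg condition persists, as $\E\ell_j^4\le C$. The cross term in the total conditional variance is $2(\sqrt n\sigma_n)^{-1}\sum_l(n-l)\psi_l$, where $\psi_l=\E(\ell_j\mathsf H_{jl}\mid X_l,\epsilon_l)$. The $\psi_l$ are independent and centered, and $\E\psi_l^2=\E(\ell_1\ell_2\mathsf G_{12})\le C(\E\mathsf G_{12}^2)^{1/2}$. The cross term therefore has variance $O(b^{k/2})$. The martingale central limit theorem and the Cram\'er--Wold device finish the proof.
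\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
In \eqref{decomp}, $\bar T/n\le C/N\to0$, and $F_n\to0$ uniformly in probability by Theorem~\ref{thm:fluct}. By Lemma~\ref{lem:G}(a), $L_n-n^{-1}\|\beps\|^2$ converges uniformly to the continuous function $G_0$. Lemma~\ref{lem:pop}(a) and compactness give consistency. Thus $\spn\{\widehat B\}=\spn\{U_{\widehat A}\}$ with $\widehat A=o_P(1)$, and $\widehat\Delta=\widehat A+O(\|\widehat A\|^2)$. By Lemma~\ref{lem:G}(b),(c), the equation $\nabla_AL_n(\widehat A)=0$ becomes
\begin{equation}\label{FOC}
2\cI\widehat A+o_P(\|\widehat A\|)=2b^2\beta_1+o(b^2)+\frac{\eta^2}n\nabla_A\bar T(\widehat A)-\nabla_AF_n(\widehat A).
\end{equation}
Fix $\delta$. For those $n$ with $nb^2\le n^\delta$ the assertion is trivial, since then $n^\delta/(nb^{k+1})\ge1$. For the others, \eqref{fluct} gives
\begin{equation}\label{crude}
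\nabla_AF_n(\widehat A)=o_P(\|\widehat A\|)+O_P(n^\delta\rho/b).
\end{equation}
We have $\rho/b\le C\{n^{-1/2}+(nb^{k+1})^{-1}\}$, because $n^{-3/4}/b$ is the geometric mean of $n^{-1/2}$ and $(nb^2)^{-1}$. Also $n^{-1}\nabla_A\bar T=O(n^\delta/(nb^{k+1}))$ by Lemma~\ref{lem:weights}(b). Since $\cI$ is invertible, \eqref{FOC} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:CLT} gives the limit law. To prove \eqref{expansion}, we may treat separately the subsequences on which $h_n\ge n^{-1/(k+4)}$ and $h_n<n^{-1/(k+4)}$. On the first, Theorem~\ref{thm:rate} gives $\cI\widehat\Delta=h_n\beta_1+o_P(h_n)$, and the other three terms of \eqref{expansion} are $o_P(h_n)$.

On the second, Lemma~\ref{lem:T} gives
\[
\frac{\eta^2}n\nabla_A\bar T(\widehat A)=\frac{2\beta_2}N+o_P(N^{-1}).
\]
It remains to evaluate the last term of \eqref{FOC}.

Let $k\ge3$. By (H.2), $nb^2\ge n^{1/3}$ for large $n$, so \eqref{crude} holds. Comparing $b$ with $n^{-1/5}$ shows that
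\begin{equation}\label{dominate}
nb^2\tau\ge nb^4+b^{-1}\ge n^{1/5},\qquad
n^{3/4}b\tau\ge n^{3/4}b^3+n^{-1/4}b^{-2}\ge n^{3/20}.
\end{equation}
Hence $\rho/b\le2n^{-1/10}\tau$, and $\nabla_AF_n(\widehat A)=o_P(\|\widehat A\|+\tau)$. The two random terms in \eqref{expansion} are $O_P(\rho/b)=o_P(\tau)$ as well. This proves \eqref{expansion}.

Let $k\le2$. The bandwidth condition gives $\tau\le n^{-c}$ and
\begin{equation}\label{hess}
\frac\rho{b^2}\le\frac1{\sqrt n\,b}+\frac1{nb^{2+k/2}}+\frac1{n^{3/4}b^2}\le n^{-c}
\end{equation}
for large $n$. By \eqref{fluct}, $\nabla_AF_n(\widehat A)=\nabla_AF_n(0)+o_P(\|\widehat A\|)$. Inserting Lemma~\ref{lem:linear} in \eqref{FOC} proves \eqref{expansion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:std}]
The estimator is equivariant under invertible linear maps of $X$. Choose a map $(Z,W)\mapsto(C_1^\top Z,\,C_2^\top Z+C_3^\top W)$ that makes the covariance matrix the identity. It preserves the assumptions. The old and new chart coordinates are related by $A=C_3A_{\rm new}C_1^{-1}+O(\|A_{\rm new}\|^2)$. The linear part of this relation preserves $\{W-r(Z)\}^\top A\nabla g(Z)$, and hence both $\langle A,\cI A\rangle$ and $\langle A,\Upsilon_n\rangle$. We may therefore assume $\Sigma=I_p$. The linearity condition then says that $r$ is constant.

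The bandwidth condition gives $Nb^2\ge n^c$, $\tau\le n^{-c}$ and \eqref{hess}. Put $\bar L=\bar G-\eta^2\bar T/n$. By \eqref{dK}, $\partial_EG$ and $\partial_ET$ at $A=0$ are linear combinations of the differences $W_j-W_i$, with coefficients that depend only on $Z_1,\dots,Z_n$. Hence $\nabla_A\bar L(0)=0$ exactly. The Hessian of $\bar T/n$ is $O(n^\delta/(Nb^2))=o(1)$ by Lemma~\ref{lem:weights}(b). Lemma~\ref{lem:G}(c) thus gives
\begin{equation}\label{nobias}
\nabla_A\bar L(A_n)=2\cI A_n+o(\|A_n\|)\qquad\text{whenever }A_n\to0 .
\end{equation}

The estimator minimizes $A\mapsto L_n(U_AR_A)$, where $R_A=(U_A^\top\widehat\Sigma U_A)^{-1/2}$. Both $R_A-I_k$ and its derivative in $A$ are $O_P(n^{-1/2})$, uniformly on bounded sets. For $U=U_AR$ with $R$ near $I_k$, the derivative of $u_{ij}$ in $R$ is $O(\|u_{ij}\|)$, so it produces no factor $b^{-1}$. Also $|g_j-g_i|\le C(\|A\|+b)\Lambda_{ij}$. The proof of Lemma~\ref{lem:weights}(b) therefore gives, for $|\alpha|\le1$ and small $\delta$,
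\[
\|\partial_R\partial_A^\alpha\bar L(U_AR)\|\le Cb^{-|\alpha|}\{(\|A\|+b)^2+n^\delta/N\}\le Cb^{-|\alpha|}(\|A\|+b)^2 .
\]
So replacing $U_A$ by $U_AR_A$ changes $\bar L$ by $o_P(1)$ uniformly. Consistency follows as in Theorem~\ref{thm:rate}, and we may take the minimizer $\widehat A$ to be $o_P(1)$. The same replacement changes $\nabla_A\bar L$ by
\[
O_P\{n^{-1/2}(\|A\|+b)^2/b\}=o_P(\|A\|+n^{-1/2}),
\]
since $\sqrt n\,b\to\infty$ and $b\to0$.

By \eqref{fluct}, \eqref{hess} and the chain rule, the gradient of $A\mapsto F_n(U_AR_A)$ at $\widehat A$ is $\nabla_AF_n(0)+o_P(\|\widehat A\|+n^{-1/2})$. Finally, $(nb^{1+k/2})^{-1}=n^{-1/2}(Nb^2)^{-1/2}=o(n^{-1/2})$. The first order condition, \eqref{nobias} and Lemmas~\ref{lem:linear} and~\ref{lem:CLT} now give
\[
\cI\widehat A=n^{-1/2}\Upsilon_n+o_P(\|\widehat A\|+n^{-1/2}),
\]
which proves the theorem.
\end{proof}

\end{document}
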